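# Mathematical Theory of Adjusted Cross Validation for Singular Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Watanabe proposed an adjusted cross validation, a weighted sum of leave-one-out and hold-out losses. He proved that in regular models it halves the asymptotic variance of leave-one-out cross validation (LOO), and left the singular case open. We solve this problem for analytic models with relatively finite variance and finite moments, realizable or not, and construct estimators with stronger guarantees. As in his theorem, the results are asymptotic for a fixed i.i.d. source, and the loss of the optimal density is subtracted. This term cancels in a comparison of two models that share that density.

There are three results. First, whenever LOO has positive limiting variance, the adjusted cross validation has a strictly smaller one, but the ratio can be arbitrarily close to 1. Second, among rules with nonnegative weights and training fraction at least $s$, the minimax variance ratio is exactly $s$, and a single split attains it. Third, explicit signed weights on distinct training fractions $s_1,\dots,s_J$ give a ratio of at most $s_1\cdots s_J$, both for the variance and for the mean squared error about the random generalization error. For model comparisons, no bounded weights on these fractions improve this bound by more than a factor $64J^2$.

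## 1 Introduction

Statistical models with layers or latent variables are usually singular, so their posterior distributions are not asymptotically normal. LOO and the widely applicable information criterion (WAIC) remain asymptotically unbiased for the Bayesian generalization loss in such models. However, their fluctuations of order $1/n$ are opposite to that of the generalization loss [11].

To reduce this fluctuation, Watanabe [13] divided the sample into two parts and combined LOO on the first part with the hold-out loss on the second. In regular models, the rescaled combination with equal parts has half the variance of LOO. His proof uses a quadratic expansion of the log likelihood, and the singular case is stated as an open problem [13, Section 3.3]. He also observed that finer partitions reduce the variance further, at the price of small training sets.

The variance of ordinary cross validation has been studied extensively [2]. Afendras and Markatou [1] optimized the training size, and O'Connell and Speiser [9] obtained exact variance identities from the Hoeffding decomposition. Burman [4] used a signed combination of losses to correct bias. Bates, Hastie and Tibshirani [3] examined the distinction between average and realized prediction errors. In singular models, Nakamura and Matsugu [7] studied posterior covariances involving a second sample. These works concern other quantities or models, and we know of no earlier solution of Watanabe's problem.

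We work with a fixed i.i.d. source and the standard form of singular learning theory, stated in Section 2. Losses are centered and rescaled as in [13], and all ratios below are limits relative to LOO.

First, we derive the exact limiting variance of the adjusted cross validation. Unless LOO already has limiting variance zero, the improvement is strict and the equal division is optimal. The factor $1/2$ does not extend to singular models: the ratio has infimum $0$ and supremum $1$.

Second, we find weights that give a guarantee for every model in standard form. For the equal division, the weights $(3/4,1/4)$ give a ratio of at most $1/2$, and exactly $3/8$ in regular models, with no additional computation. For training fraction $s$ the guarantee is $s$. It is minimax among all rules with nonnegative weights, however many splits they use.

Third, we show that signed weights go beyond this bound. With $J$ distinct training fractions, the ratio is at most their product. Hence it can be made arbitrarily small while every training set contains, for example, 90 percent of the sample. The same holds for the mean squared error about the random generalization error. A lower bound for model comparisons matches up to a factor $64J^2$.

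The standard form, the expansions of LOO and WAIC, and their inverse relation to the generalization loss are due to Watanabe [10, 11, 12]. Our method is to write these expansions, together with that of the hold-out loss, in terms of the Wiener chaos decomposition of one random variable.

Section 2 sets up the framework and proves a joint limit law. Sections 3, 4 and 5 prove the three results. Section 6 discusses their use and limits, and Section 7 concludes.

## 2 Mathematical Framework of Cross Validation for Singular Models

### 2.1 Losses and Standard Form

Let $X_1,X_2,\dots$ be independent with density $q(x)$. Let $p(x|\theta)$ be a model and $\pi(\theta)$ a prior. We assume that all minimizers of $L(\theta)=-\mathbb E[\log p(X|\theta)]$ give the same density $p_0$. Put
$$
L_0=\min_\theta L(\theta),\qquad L_{0,n}=-\frac1n\sum_{i=1}^n\log p_0(X_i),\qquad f(x,\theta)=\log\frac{p_0(x)}{p(x|\theta)} .
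$$
For $S\subset[n]=\{1,\dots,n\}$, let $p(x|X^S)$ be the posterior predictive density given $(X_i)_{i\in S}$, and let $\ell(x;S)=\log\{p_0(x)/p(x|X^S)\}$. The rescaled generalization, LOO, hold-out and WAIC errors are
$$
\begin{aligned}
g(S)&=|S|\int q(x)\ell(x;S)\,dx, & c(S)&=\sum_{i\in S}\ell(X_i;S\setminus\{i\}),\\
h(S)&=\frac{|S|}{n-|S|}\sum_{j\in[n]\setminus S}\ell(X_j;S), & c^W(S)&=\sum_{i\in S}\bigl\{\ell(X_i;S)+\mathbb V_\theta[f(X_i,\theta)]\bigr\},
\end{aligned}
$$
where $\mathbb V_\theta$ is the posterior variance given $X^S$. Write $g_n=g([n])$ and $c_n=c([n])$. In the notation of [13], $g_n=n(G_n-L_0)$ and $c_n=n(C_n-L_{0,n})$.

**Definition of Standard Form.** The triple $(q,p,\pi)$ has a *standard form* if there are a finite disjoint union $U$ of closed cubes, a probability measure $\mu$ on $U$, and a map $u\mapsto\theta(u)$ carrying $\mu$ to the prior, with the following properties.

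**(S1)** We have $f(x,\theta(u))=\kappa(u)a(x,u)$, where $\kappa(u)=\mathbb E[a(X,u)]\ge0$. The norm $M(x)=\|a(x,\cdot)\|_{C^1(U)}$ has moments of all orders under $q$.

**(S2)** There are $\lambda>0$, an integer $m_0\ge1$, and a nonzero finite measure $\nu$ on $U_0=\{\kappa=0\}$ such that, for every continuous $\phi$ with compact support in $[0,\infty)\times U$,
$$
\lim_{\tau\to\infty}\frac{\tau^\lambda}{(\log\tau)^{m_0-1}}\int\phi(\sqrt\tau\,\kappa(u),u)\,\mu(du)=\iint\phi(r,u)\,r^{2\lambda-1}dr\,\nu(du).
$$

The constant $\lambda$ is the real log canonical threshold. **Every model in this paper is assumed to have a standard form.** By resolution of singularities, a standard form exists under the following conditions; see [10, Chapters 4 and 6], [12], and the summary in [14, Section 4].

- The parameter set is compact and is defined by finitely many analytic inequalities. The prior is a nonnegative analytic function times a positive smooth function.
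- The function $f(x,\cdot)$ extends holomorphically to a fixed complex neighborhood of the parameter set, and its supremum there has all moments.
- The variance is relatively finite, that is, $\mathbb E[f(X,\theta)^2]\le C\,(L(\theta)-L_0)$.
- The set of minimizers has prior probability zero, and each of its neighborhoods has positive prior probability.

In that case, $a$ is obtained by dividing $f$ by a monomial in the resolved coordinates, and Cauchy's estimates bound $M$. Condition (S2) is the integrated form of the asymptotic formula for the state density. Neither regularity nor realizability is required.

**Note.** A *comparison* is a pair of models, each in standard form, with the same $q$ and the same $p_0$. For a comparison, $\ell,g,c,h,c^W$ and $\lambda$ denote the differences between the two models. Then $p_0$ cancels, so $c,h,c^W$ can be computed from the sample alone.

### 2.2 Renormalized Posterior and Its Spectrum

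For $\eta\in C(U)$ and $m\ge1$, let $\langle\cdot\rangle_{m,\eta}$ be the average under the probability measure proportional to
$$
\exp(-r^2+r\eta(u))\,\mu(du),\qquad r=\sqrt m\,\kappa(u).
$$
The renormalized posterior $\langle\cdot\rangle_{\infty,\eta}$ is defined in the same way, with $r^{2\lambda-1}dr\,\nu(du)$ in place of $\mu$. Put
$$
\alpha_u(x)=\kappa(u)-a(x,u),\qquad \xi_S(u)=|S|^{-1/2}\sum_{i\in S}\alpha_u(X_i).
$$
By (S1), the posterior given $X^S$ is exactly $\langle\cdot\rangle_{|S|,\xi_S}$.

**Lemma 1.** *For every $p>0$ there is a constant $C_p$ such that*
$$
\langle r^p\rangle_{m,\eta}\le C_p(1+\|\eta\|_\infty)^p\qquad(1\le m\le\infty).\tag{1}
$$
*If $\eta_m\to\eta$ uniformly, the law of $(r,u)$ under $\langle\cdot\rangle_{m,\eta_m}$ converges weakly, with all moments of $r$, to its law under $\langle\cdot\rangle_{\infty,\eta}$.*

*Proof.* By (S2), $\mu(\kappa^2\le\varepsilon)$ lies between two positive multiples of $\varepsilon^\lambda\{\log(e+1/\varepsilon)\}^{m_0-1}$ for $0<\varepsilon\le1$. The upper bound also holds for $\varepsilon>1$. Therefore
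$$
\mu(r\le R)\le CR^{2\lambda}\mu(r\le1)\qquad(R\ge1),
$$
uniformly in $m$. Put $R_0=1+\|\eta\|_\infty$. The normalizing integral is at least $e^{-R_0}\mu(r\le1)$, and $-r^2+r\eta+R_0\le-r^2/2$ for $r\ge4R_0$. Summing over unit intervals of $r$ gives
$$
\langle r^p1_{\{r\ge R\}}\rangle_{m,\eta}\le C_pe^{-R^2/4}\qquad(R\ge4R_0).
$$
The same argument applies to $m=\infty$. This proves (1). The convergence follows from (S2) on bounded ranges of $r$ and from this tail bound. ∎

Let $W$ be an isonormal process on $\mathcal H=L^2(q)$, that is, a centered Gaussian family with $\mathbb E[W(\alpha)W(\alpha')]=(\alpha,\alpha')_{\mathcal H}$. Since $u\mapsto\alpha_u$ is Lipschitz, $\xi(u)=W(\alpha_u)$ has a continuous version whose supremum norm has all moments. Define
$$
\Phi(W)=\log\iint e^{-r^2+r\xi(u)}r^{2\lambda-1}dr\,\nu(du).
$$
Let $b$ and $\Sigma$ be the mean and the covariance operator of the vector $r\alpha_u\in\mathcal H$ under $\langle\cdot\rangle_{\infty,\xi}$. Put
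$$
Z(W)=\tfrac12\bigl\{\langle r\xi(u)\rangle_{\infty,\xi}-\operatorname{tr}\Sigma\bigr\}.
$$

We use the following standard facts [8, Chapter 2]. A square integrable function of $W$ has an orthogonal chaos expansion $F=\sum_{k\ge0}F_k$. The Malliavin derivatives $D,D^2$ and the number operator $NF=\sum kF_k$ are closed. On the domain of $N$,
$$
\mathbb E\|DF\|^2=\sum_k k\,\mathbb E[F_k^2],\qquad \mathbb E\|D^2F\|_{\rm HS}^2=\sum_k k(k-1)\,\mathbb E[F_k^2].
$$
In finite dimensions, $N=z\cdot\nabla-\Delta$. Two jointly Gaussian isonormal processes $W,W'$ have *correlation* $t$ if $\mathbb E[W(\alpha)W'(\alpha')]=t(\alpha,\alpha')_{\mathcal H}$. In that case Mehler's formula gives $\mathbb E[F_k(W')\,|\,W]=t^kF_k(W)$.

**Lemma 2.** *The variable $\Phi$ is in the domain of $N$, and $D\Phi=b$, $D^2\Phi=\Sigma$, $N\Phi=2Z$.*

*Proof.* Let $(e_i)$ be an orthonormal basis of $\mathcal H$, and let $P_j$ project onto its first $j$ vectors. Define $\Phi^{(j)},b^{(j)},\Sigma^{(j)},Z^{(j)}$ by replacing $\alpha_u$ with $P_j\alpha_u$. They are smooth functions of $z_i=W(e_i)$, $i\le j$. They have polynomial growth, by (1) and the elementary bound $|\Phi|\le C(1+\|\xi\|_\infty)^2$. Differentiation under the integral proves the three identities for each $j$.

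The process $W(P_j\alpha_u)$ is the conditional expectation of $\xi$ given $z_1,\dots,z_j$. By martingale convergence in $C(U)$, it tends to $\xi$ almost surely and in every $L^p$. Also $P_j\alpha_u\to\alpha_u$ uniformly in $u$, by compactness. Hence the four approximations converge almost surely. By (1) they are bounded in every $L^p$, so they converge in $L^2$. The conclusion follows because the operators are closed. ∎

**Definition of Spectrum.** Put
$$
v_k=\frac{k^2}{4}\,\mathbb E[\Phi_k^2],\qquad V=\sum_{k\ge1}v_k,\qquad Q=\sum_{k\ge1}\Bigl(1-\frac1k\Bigr)v_k .
$$
For a comparison, $\Phi,b,\Sigma,Z$ denote the differences between the two models, constructed from the same $W$. In both cases Lemma 2 gives $\mathbb E[Z]=0$ and
$$
V=\mathbb E[Z^2],\qquad Q=\tfrac14\,\mathbb E\|\Sigma\|_{\rm HS}^2,\qquad V-Q=\tfrac14\,\mathbb E\|b\|^2=\sum_{k\ge1}\frac{v_k}{k}.\tag{2}
$$
If $W$ and $W'$ have correlation $t$, then
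$$
\mathbb E[Z(W)Z(W')]=\sum_{k\ge1}v_kt^k.\tag{3}
$$

### 2.3 Joint Limit Law

For a single set, the limits of $g,c,c^W$ below are those of [11]. We need several sets at once, the hold-out loss, and convergence of moments, so we give the proof.

**Lemma 3.** *Consider a model or a comparison. Let $S_1,\dots,S_l\subset[n]$ depend on $n$, with $|S_i|/n\to s_i>0$ and $|S_i\cap S_j|/n\to s_{ij}$. Let $W_1,\dots,W_l$ be jointly Gaussian isonormal processes with correlations $s_{ij}/\sqrt{s_is_j}$. Then, jointly in distribution and with all moments,*
$$
g(S_i)\to\lambda+Z(W_i),\qquad c(S_i)\to\lambda-Z(W_i),
$$
*and, when $S_j=[n]\setminus S_i$,*
$$
h(S_i)\to\lambda+Z(W_i)-\sqrt{s_i/s_j}\;W_j\bigl(b(W_i)\bigr).
$$
*Moreover, $c^W(S)-c(S)=O(|S|^{-1/2})$ in every $L^p$.*

*Proof.* First, we control the empirical processes. Put
$$
\Gamma_S(u,u')=\frac1{|S|}\sum_{i\in S}a(X_i,u)a(X_i,u'),\qquad \Gamma=\mathbb E[\Gamma_S].
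$$
Apply the Marcinkiewicz–Zygmund inequality at each point to $\xi_S$, to $|S|^{1/2}(\Gamma_S-\Gamma)$, and to their first derivatives. Integration over the cubes shows that their Sobolev $W^{1,p}$ norms are bounded in $L^p$, uniformly in $S$, for every $p\ge2$. For large $p$, this Sobolev space embeds compactly into the continuous functions. Thus the processes are tight, and their supremum norms have bounded moments of all orders. By the multivariate central limit theorem, $\xi_{S_i}\to W_i(\alpha_\cdot)$ jointly in $C(U)$. Also $\Gamma_{S_i}\to\Gamma$ uniformly, in every $L^p$.

Second, we expand the losses. Put $m=|S|$, $\langle\cdot\rangle=\langle\cdot\rangle_{m,\xi_S}$, and
$$
\psi_x(t)=-\log\langle e^{-tf(x,\theta)}\rangle .
$$
Then $\ell(x;S)=\psi_x(1)$, and $\ell(X_i;S\setminus\{i\})=-\psi_{X_i}(-1)$ for $i\in S$. Since $f=m^{-1/2}ra$, tilting by $e^{-tf}$ replaces $\xi_S$ with $\xi_S-tm^{-1/2}a(x,\cdot)$. The derivative $\psi_x'''(t)$ is the third central moment of $f$ under the tilted measure. Hence (1) gives
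$$
\sup_{|t|\le1}|\psi_x'''(t)|\le Cm^{-3/2}M(x)^3\bigl(1+\|\xi_S\|_\infty+M(x)\bigr)^3 .
$$
Also $\psi_x'(0)=\langle f\rangle$ and $\psi_x''(0)=-\mathbb V_\theta[f]$. Write
$$
\mathcal V(\Gamma)=\langle r^2\Gamma(u,u)\rangle-\langle rr'\Gamma(u,u')\rangle,
$$
where $(r',u')$ is an independent posterior draw. Let $T=[n]\setminus S$. By Taylor's formula and Hölder's inequality, up to errors $O(m^{-1/2})$ in every $L^p$,
$$
\begin{aligned}
g(S)&=\langle r^2\rangle-\tfrac12\mathcal V(\Gamma),\\
c(S),\ c^W(S)&=\langle r^2\rangle-\langle r\xi_S\rangle+\tfrac12\mathcal V(\Gamma_S),\\
h(S)&=\langle r^2\rangle-\sqrt{m/|T|}\,\langle r\xi_T\rangle-\tfrac12\mathcal V(\Gamma_T).
\end{aligned}
$$

Third, we pass to the limit. By Lemma 1 and the extended continuous mapping theorem, the right sides converge jointly to the corresponding renormalized averages. By (1) they are bounded in every $L^p$, so their moments converge. On $U_0$ we have $\Gamma(u,u')=(\alpha_u,\alpha_{u'})_{\mathcal H}$, so each $\mathcal V$ term tends to $\operatorname{tr}\Sigma$. Integration by parts in $r$ gives
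$$
\langle r^2\rangle_{\infty,\xi}=\lambda+\tfrac12\langle r\xi\rangle_{\infty,\xi}.\tag{4}
$$
Substitution yields the stated limits. For a comparison, apply the central limit theorem to the processes of both models together and subtract. ∎

In particular, LOO satisfies
$$
\mathbb V[c_n]\to V,\qquad \mathbb E[(c_n-g_n)^2]\to4V,\qquad \mathbb E[(c_n+g_n-2\lambda)^2]\to0,\tag{5}
$$
where $\mathbb V$ is the variance over samples. All ratios in this paper are measured against the first two limits.

## 3 Adjusted Cross Validation

### 3.1 Variances of Cross Validations in Singular Case

Let $S=[n_1]$, where $n_1/n\to s\in(0,1)$. Watanabe's estimator of $G_n-L_0$ is $(n_1/n)(A_n-L_{0,n})$, where $A_n$ is the adjusted cross validation. Multiplied by $n$, it equals
$$
a_n=\frac{n_1}{n}\,c(S)+\frac{n-n_1}{n}\,h(S).
$$

**Theorem 1.** *For every model or comparison in standard form, $\mathbb E[a_n]\to\lambda$ and*
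$$
\mathbb V[a_n]\to V-4s(1-s)Q=V-s(1-s)\,\mathbb E\|\Sigma\|_{\rm HS}^2.\tag{6}
$$
*For a single model, the following also hold.*

1. *If $V>0$, then $0<Q<V$. Thus the limit (6) is strictly smaller than that of LOO for every $s$, and $s=1/2$ is its unique minimizer.*
2. *Suppose that $p_0=q$, that all $p(\cdot|\theta)$ have the same support as $q$, and that $\int M(x)^2\sup_\theta p(x|\theta)\,dx<\infty$. Then the minimum of (6) is $V-Q=\lambda/2$.*

*Proof.* For real $\beta$, Lemma 3 shows that $(1-\beta)c(S)+\beta h(S)$ converges with all moments to
$$
\lambda+(2\beta-1)Z(W)-\beta\sqrt{\frac{s}{1-s}}\;W'(b(W)),
$$
where $W'$ is independent of $W$. Given $W$, the variable $W'(b(W))$ is centered normal with variance $\|b\|^2$. By (2), the limiting mean is $\lambda$ and the limiting variance is
$$
(2\beta-1)^2V+\frac{4\beta^2s}{1-s}(V-Q).\tag{7}
$$
Taking $\beta=1-s$ gives (6).

Suppose that $Q=0$ for a single model. Then $\Sigma=0$, so $r\alpha_u$ is constant for $dr\,\nu(du)$-almost all $(r,u)$. This forces $\alpha_u=0$ for $\nu$-almost all $u$. Hence $b=0$, and $V=0$ by (2). Also, $V>0$ implies $V-Q=\sum v_k/k>0$. This proves statement 1.

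For statement 2, put $\phi(y)=(e^{-y}-1+y)/y^2$, with $\phi(0)=1/2$. Since $\mathbb E[e^{-f}]=1$ and $\mathbb E[f]=\kappa^2$,
$$
\mathbb E[a(X,u)^2\phi(f(X,\theta(u)))]=1\qquad\text{whenever }\kappa(u)>0 .
$$
By (S2), every point in the support of $\nu$ is a limit of such points. Since $\phi(y)\le\max(1,e^{-y})/2$ and $qe^{-f}=p$, dominated convergence gives $\|\alpha_u\|^2=2$ on that support, as in [10]. Thus $\operatorname{tr}\Sigma=2\langle r^2\rangle_{\infty,\xi}-\|b\|^2$, and (4) gives $\lambda+Z=\|b\|^2/2$. Taking expectations yields $\mathbb E\|b\|^2=2\lambda$. By (2), $V-Q=\lambda/2$. ∎

**Remark.** Consider a regular model with an interior optimum and a positive prior. The integral defining $\Phi$ is then Gaussian, and $\Phi=\|\zeta\|^2/2+\text{const}$, where $\zeta$ is linear in $W$. Hence $V=v_2$ and $Q=V/2$. Formula (6) becomes $\{s^2+(1-s)^2\}V$, which is the result of [13].

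### 3.2 Range of the Variance Ratio

**Example 1.** We show that the optimal ratio $(V-Q)/V$ has supremum $1$ and infimum $0$ over realizable analytic models.

Let $q=\mathcal N(0,1)$ and $p(\cdot|\theta)=\mathcal N(y(\theta),1)$, with a uniform prior. Take either $y=\|\theta\|^2$ on the unit ball of $\mathbb R^d$, or $y=\theta^{2j}$ on $[-1,1]$. Then $y$ has prior density $2\lambda y^{2\lambda-1}$ on $[0,1]$, with $\lambda=d/4$ or $\lambda=1/(4j)$, respectively. A standard form is given by $u=y$, $\kappa=y/\sqrt2$ and $a=\kappa-\sqrt2\,x$. Up to a constant,
$$
\Phi=\varphi(z)=\log\int_0^\infty e^{zy-y^2/2}y^{2\lambda-1}dy,\qquad z\sim\mathcal N(0,1).
$$
Theorem 1 gives $V\ge\lambda/2$.

Suppose $\lambda>1/2$. Under the density proportional to this integrand, integration by parts gives
$$
\operatorname{Var}(y)-(2\lambda-1)\operatorname{Cov}(y,1/y)=1 .
$$
The covariance is nonpositive, so $0\le\varphi''=\operatorname{Var}(y)\le1$. Hence $Q\le1/4$ and $\sum_{k\ge2}v_k\le2Q\le1/2$. Therefore
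$$
\frac{V-Q}{V}\ \ge\ \frac{v_1}{V}\ \ge\ 1-\frac1\lambda,\tag{8}
$$
and the right side tends to $1$ as $d\to\infty$.

Suppose instead that $\lambda\le1/2$. The derivative $\varphi'$ is the mean of $y$, a ratio of two integrals. Its numerator is at most $C(1+|z|)e^{z^2/2}$. Restricting the denominator to $y\le1/(1+|z|)$ bounds it below by $1/\{C\lambda(1+|z|)\}$. Thus
$$
0\le\varphi'(z)\le C\lambda(1+|z|)^2e^{z^2/2}.
$$
Also $\varphi'$ increases with $\lambda$, because $y$ and $\log y$ are positively correlated. So $\varphi'(z)\le C(1+|z|)$, uniformly for $\lambda\le1/2$. A geometric mean of the two bounds gives
$$
\varphi'(z)\le C\lambda^{3/4}(1+|z|)^2e^{3z^2/8}.
$$
Each fixed Hermite coefficient of $\varphi'$ is therefore $O(\lambda^{3/4})$, so $v_k=O(\lambda^{3/2})$ for each fixed $k$. By (2), $(V-Q)/V\le1/k_0+O(\lambda^{1/2})$ for every fixed $k_0$. The ratio thus tends to $0$ as $j\to\infty$.

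**Remark.** The matrix factorization experiment in [13, Table 1] has $n=200$ and $\lambda=14$ or $24$. The formula $\sqrt{\lambda/2}/n$ from Theorem 1 gives standard deviations $0.0132$ and $0.0173$. The reported values are $0.014$ and $0.017$. That experiment uses a prior with noncompact support, so this is only a numerical check.

## 4 Cross Validation with Nonnegative Weights

Example 1 shows that the original weights guarantee no fixed proportion of improvement. In this section we find the best possible guarantee for nonnegative weights.

**Definition of Rule.** A *cross validation rule* is a sequence
$$
y_n=\sum_{S\subset[n]}\ \sum_{j\in[n]\setminus S}w_n(S,j)\,(|S|+1)\,\ell(X_j;S)
$$
whose real weights depend on neither the sample nor the model, with $\sum w_n\to1$ and $\sup_n\sum|w_n|<\infty$. Its *training fraction* is
$$
\liminf_{n\to\infty}\ \min\{|S|/n:\ w_n(S,j)\ne0\text{ for some }j\},
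$$
which we require to be positive.

This class contains the rescaled LOO, hold-out, $K$-fold and adjusted cross validations. It also contains the complete cross validations
$$
\bar c_m=\binom nm^{-1}\sum_{|S|=m}c(S)
$$
with $m/n$ bounded away from zero. Let $w_{n,m}$ be the total weight of the pairs with $|S|+1=m$, and put
$$
\omega_n(k)=\sum_m w_{n,m}\,(m/n)^{k/2}.
$$

**Lemma 4.** *For every rule and every model or comparison, $\mathbb E[y_n]\to\lambda$ and*
$$
\begin{aligned}
\operatorname{Cov}(y_n,g_n)&=-\sum_{k\ge1}v_k\,\omega_n(k)+o(1),\\
\mathbb V[y_n]&\ge\sum_{k\ge1}v_k\,\omega_n(k)^2+o(1),\\
\mathbb E[(y_n-g_n)^2]&\ge\sum_{k\ge1}v_k\,(1+\omega_n(k))^2+o(1).
\end{aligned}
$$
*Both inequalities are equalities if $y_n=\sum_m w_{n,m}\bar c_m$.*

*Proof.* We use the classical symmetrization behind U-statistics [6]. The average of $y_n$ over all permutations of the sample is $\bar y_n=\sum_mw_{n,m}\bar c_m$. This is the orthogonal projection of $y_n$ onto the symmetric functions, and $g_n$ is symmetric. The projection preserves the mean and the covariance with $g_n$. It does not increase the variance or the distance from $g_n$. It therefore suffices to prove equalities for $\bar y_n$.

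Suppose $m/n\to t>0$ and $m'/n\to t'>0$. Lemma 3 gives $\mathbb E[\bar c_m]\to\lambda$. The covariance of $\bar c_m$ and $\bar c_{m'}$ is the average of $\operatorname{Cov}(c(S),c(S'))$ over independent uniform subsets of sizes $m$ and $m'$. These covariances are uniformly bounded, by the Cauchy–Schwarz inequality.

The overlap $|S\cap S'|$ is hypergeometric, so it lies within $n^{2/3}$ of $mm'/n$ with probability tending to one. Along every sequence of such overlaps, Lemma 3 applies with correlation $\sqrt{tt'}$. By (3),
$$
\operatorname{Cov}(\bar c_m,\bar c_{m'})=\sum_{k\ge1}v_k\Bigl(\frac{mm'}{n^2}\Bigr)^{k/2}+o(1).
$$
Taking convergent subsequences of $(m/n,m'/n)$ shows that this formula and the formula for the mean hold uniformly when both fractions are bounded away from zero. We may therefore sum them against the weights. Finally, $\bar c_n=c_n$, and $g_n=2\lambda-c_n+o(1)$ in $L^2$ by (5). The three formulas follow. ∎

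For $S=[n_1]$ with $n_1/n\to s$, we propose
$$
a_n^*=\frac{1+s}{2}\,c(S)+\frac{1-s}{2}\,h(S).
$$

**Theorem 2.** *Let $0<s<1$. For every model or comparison in standard form,*
$$
\mathbb V[a_n^*]\to sV-s(1-s)Q\le sV.\tag{9}
$$
*Every rule with nonnegative weights and training fraction at least $s$ satisfies*
$$
\liminf_{n\to\infty}\mathbb V[y_n]\ge\sum_{k\ge1}v_ks^k,\qquad
\liminf_{n\to\infty}\mathbb E[(y_n-g_n)^2]\ge\sum_{k\ge1}v_k(1+s^{k/2})^2,\tag{10}
$$
*and $\bar c_{\lceil sn\rceil}$ attains both bounds. Over this class of rules,*
$$
\min_{\text{rules}}\ \sup_{\text{models with }V>0}\ \limsup_{n\to\infty}\frac{\mathbb V[y_n]}{\mathbb V[c_n]}=s,\tag{11}
$$
*and $a_n^*$ attains the minimum.*

*Proof.* Formula (9) is (7) with $\beta=(1-s)/2$. For nonnegative weights, $\omega_n(k)\ge0$ and $\liminf\omega_n(k)\ge s^{k/2}$. Lemma 4 and Fatou's lemma give (10). For $\bar c_{\lceil sn\rceil}$ we have $\omega_n(k)\to s^{k/2}$, so equality follows by dominated convergence.

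By (10), the ratio in (11) is at least $s\,v_1/V$. By (8), $v_1/V$ can be arbitrarily close to one. Hence every rule in the class has worst-case ratio at least $s$, and (9) shows that $a_n^*$ attains this value. ∎

At $s=1/2$, the estimators $a_n$ and $a_n^*$ use the same two losses. Their limiting variance ratios are as follows.

| Weights on LOO and hold-out | Regular models | Supremum over all models |
|---|---|---|
| $(1/2,\,1/2)$, from [13] | $1/2$ | $1$ |
| $(3/4,\,1/4)$, from Theorem 2 | $3/8$ | $1/2$ |

The new weights have the smaller variance exactly when $Q<2V/3$.

**Remark.** In a regular model, the repeated partition of [13] with training fraction $s$ has ratio $s$. The single split $a_n^*$ has the smaller ratio $s(1+s)/2$.

## 5 Cross Validation with Signed Weights

Suppose $V>0$. By Lemma 4, every rule with nonnegative weights retains a negative correlation with $g_n$. By (5) and (10), its mean squared error is asymptotically more than a quarter of that of LOO. We now show that signed weights remove both this restriction and the bound (11).

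### 5.1 Product Bound

Fix $0<s_1<\dots<s_J<1$. Put $\rho_j=\sqrt{s_j}$, $\rho=\rho_1\cdots\rho_J$, $m_j=\lceil s_jn\rceil$, and
$$
w_j=\frac{1-\rho_j^2}{1-\rho^2}\prod_{i\ne j}\frac{\rho_i(1-\rho_i\rho_j)}{\rho_i-\rho_j}.\tag{12}
$$
Define
$$
\hat\lambda_n=\sum_{j=1}^Jw_j\,\bar c_{m_j},\qquad \hat g_n=2\hat\lambda_n-c_n .
$$
The first estimates the average generalization error. The second estimates the random generalization error, using Watanabe's relation $c_n+g_n\to2\lambda$.

**Theorem 3.** *For every model or comparison in standard form, the means of $\hat\lambda_n$ and $\hat g_n$ tend to $\lambda$, and*
$$
\lim_{n\to\infty}\mathbb V[\hat\lambda_n]\le s_1\cdots s_J\ \lim_{n\to\infty}\mathbb V[c_n],\tag{13}
$$
$$
\lim_{n\to\infty}\mathbb E[(\hat g_n-g_n)^2]\le s_1\cdots s_J\ \lim_{n\to\infty}\mathbb E[(c_n-g_n)^2].\tag{14}
$$
*Consequently, for any $s_0\in(0,1)$ and $\delta>0$, both factors can be made at most $\delta$ by rules with training fraction at least $s_0$ that depend only on $s_0$ and $\delta$.*

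*Proof.* Consider the Blaschke product and the associated kernel from classical Hardy space theory,
$$
B(z)=\prod_{j=1}^J\frac{\rho_j-z}{1-\rho_jz}=\sum_{k\ge0}B_kz^k,\qquad \Omega(z)=\frac{1-\rho B(z)}{1-\rho^2}.
$$
Since $B(0)=\rho$ and $B(\infty)=1/\rho$, we have $\Omega(0)=1$ and $\Omega(\infty)=0$. The poles of $\Omega$ are simple and lie at the points $1/\rho_j$. The limit of $(1-\rho_jz)\Omega(z)$ at $1/\rho_j$ is (12). Hence
$$
\Omega(z)=\sum_{j=1}^J\frac{w_j}{1-\rho_jz}=\sum_{k\ge0}\omega(k)z^k,\qquad \omega(k)=\sum_{j=1}^Jw_j\rho_j^k .
$$
Comparing coefficients gives $\sum_j w_j=1$ and $\omega(k)=-\rho B_k/(1-\rho^2)$ for $k\ge1$.

Next we use F. Wiener's coefficient inequality, whose proof is short. Average $B$ over rotations by the $k$th roots of unity. The result is a holomorphic function of $z^k$, bounded by one on the unit disk, whose first two coefficients are $\rho$ and $B_k$. The Schwarz–Pick lemma gives $|B_k|\le1-\rho^2$. Therefore
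$$
|\omega(k)|\le\rho\qquad(k\ge1).\tag{15}
$$
By Lemma 4, $\mathbb V[\hat\lambda_n]\to\sum v_k\omega(k)^2\le\rho^2V$, which is (13). By (5), $\hat g_n-g_n=2(\hat\lambda_n-\lambda)+o(1)$ in $L^2$. Its limiting second moment is thus at most $4\rho^2V$, which is (14).

For the last statement, choose $J$ distinct fractions in $(s_0,(1+s_0)/2]$, with $J$ so large that $\{(1+s_0)/2\}^J\le\delta$. ∎

For example, the fractions $(1/4,\,16/25)$ give the weights $(10/7,\,-3/7)$ and the bound $0.16$.

### 5.2 Lower Bound

To prove a converse, we first show that any one component of the spectrum can dominate.

**Example 2.** For each $k\ge1$, there are comparisons of analytic models with $v_k/V$ arbitrarily close to $1$.

Let $d\ge k$ and $q=\mathcal N(0,I_d)$. Take $\theta=(t,v)\in\mathbb R\times\mathbb R^d$, with $0\le t\le1$ and $1\le\|v\|^2\le2$. Put
$$
p(\cdot|\theta)=\mathcal N\Bigl(\frac{tv}{\|v\|},I_d\Bigr),\qquad
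\pi_\varepsilon(\theta)\propto t^{d-1}(1+\varepsilon\chi(v)),\qquad
\chi(v)=\frac{v^{(1)}\cdots v^{(k)}}{\|v\|^k},
$$
where $v^{(i)}$ are the coordinates of $v$ and $0\le\varepsilon<1$. The analytic conditions of Section 2.1 hold, with $\kappa=t/\sqrt2$ and $\lambda=d/2$. In polar coordinates, the variable $\Phi$ of this model is, up to a constant,
$$
\log\int_{\mathbb R^d}e^{z\cdot y-\|y\|^2/2}(1+\varepsilon\chi(y))\,dy,\qquad z\sim\mathcal N(0,I_d).
$$
Compare $\pi_\varepsilon$ with $\pi_0$. Up to a constant, the difference is
$$
\Phi=\log(1+\varepsilon\Psi(z)),\qquad \Psi(z)=\mathbb E_{z'}[\chi(z+z')],
$$
where $z'$ is an independent standard normal vector. The function $\Psi$ and its derivatives are bounded. Hence $\varepsilon^{-1}N\Phi\to N\Psi$ in $L^2$ as $\varepsilon\to0$.

Since $\chi$ is homogeneous of degree zero, $\chi(z+z')=\chi((z+z')/\sqrt2)$. Mehler's formula therefore gives $N\Psi=\sum_j j2^{-j/2}\chi_j$. Put $P(z)=z_1\cdots z_k=\chi(z)\|z\|^k$, which is a unit vector in the $k$th chaos. The independence of $\chi(z)$ and $\|z\|$ gives
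$$
\mathbb E[(d^{k/2}\chi-P)^2]=\frac{\mathbb E[(d^{k/2}-\|z\|^k)^2]}{\mathbb E\|z\|^{2k}}\to0\qquad(d\to\infty).
$$
The multipliers $j2^{-j/2}$ are bounded, so $d^{k/2}N\Psi-k2^{-k/2}P\to0$ in $L^2$. Choosing first $d$ large and then $\varepsilon>0$ small makes $v_k/V$ arbitrarily close to one.

**Theorem 4.** *Let $y_n$ be any cross validation rule whose training sizes lie, uniformly, within $o(n)$ of the set $\{s_1n,\dots,s_Jn,n\}$. With suprema over comparisons in standard form with $V>0$,*
$$
\sup\ \limsup_{n\to\infty}\frac{\mathbb V[y_n]}{\mathbb V[c_n]}\ge\frac{s_1\cdots s_J}{64J^2},\qquad
\sup\ \limsup_{n\to\infty}\frac{\mathbb E[(y_n-g_n)^2]}{\mathbb E[(c_n-g_n)^2]}\ge\frac{s_1\cdots s_J}{64J^2}.
$$

*Proof.* The weights of a rule have bounded absolute sum. Hence, along a subsequence that does not depend on the comparison,
$$
\omega_n(k)\to\omega(k)=t_0+\sum_{j=1}^Jt_j\rho_j^k,\qquad\omega(0)=1,
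$$
for some real numbers $t_0,\dots,t_J$. By Lemma 4 and Example 2, the two suprema are at least $\sup_{k\ge1}\omega(k)^2$ and $\sup_{k\ge1}\{(1+\omega(k))/2\}^2$, respectively. The sequence $(1+\omega)/2$ has the same form as $\omega$. It thus suffices to prove $\sup_{k\ge1}|\omega(k)|\ge\rho/(8J)$ for every sequence of this form.

Write $(1-z)B(z)=\sum_{k\ge0}e_kz^k$. This function is holomorphic near the closed unit disk and vanishes at $1,\rho_1,\dots,\rho_J$. Hence $\sum_k e_k\omega(k)=0$. Since $e_0=\rho$,
$$
\rho\le\sup_{k\ge1}|\omega(k)|\sum_{k\ge1}|e_k| .
$$
Hardy's inequality [5, Chapter 3] states that a function $F(z)=\sum F_kz^k$ in $H^1$ satisfies
$$
\sum_{k\ge0}\frac{|F_k|}{k+1}\le\frac12\int_0^{2\pi}|F(e^{it})|\,dt .
$$
On the unit circle, $|B'(z)|=\sum_j(1-\rho_j^2)/|1-\rho_jz|^2$, whose integral is $2\pi J$. Applying the inequality to $B'$ gives $\sum_{k\ge1}|B_k|\le\pi J$. Therefore $\sum_{k\ge1}|e_k|\le1+2\pi J\le8J$, which completes the proof. ∎

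## 6 Discussion

We discuss the centering of the losses, the computational cost, and the scope of the theory.

### 6.1 Loss of the Optimal Density

For a single model, the estimators above contain the unknown $L_{0,n}$, as does the estimator in [13]. For estimating the average error, this term can be removed.

The term involving $p_0$ in $\bar c_m$ is $-mL_{0,n}$. Put $t_n=\sum_jw_jm_j/n$, with the weights (12). Then $t_n\to\omega(2)$, and
$$
\tilde\lambda_n=\frac{\hat\lambda_n-t_nc_n}{1-t_n}
$$
does not involve $p_0$. Its limiting multiplier is $\{\omega(k)-\omega(2)\}/\{1-\omega(2)\}$. By Lemma 4 and (15),
$$
\lim_{n\to\infty}\mathbb E[(\tilde\lambda_n-\lambda)^2]\le\Bigl(\frac{2\rho}{1-\rho}\Bigr)^2V .
$$
Thus $\tilde\lambda_n$ is computed from the sample alone, and its limiting mean squared error can be made an arbitrarily small fraction of $V$.

### 6.2 Computational Cost

By Lemma 3, every $c(S)$ in the proposed estimators may be replaced with $c^W(S)$ without changing the limits. Then $a_n^*$ requires only one posterior distribution.

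In Theorem 3, each $\bar c_{m_j}$ may be replaced with an average over $I$ independent uniform subsets of size $m_j$. Given the sample, the resulting errors are independent and centered. They add at most $V\sum_jw_j^2/I+o(1)$ to the variance of $\hat\lambda_n$, and four times that amount to the mean squared error of $\hat g_n$. Hence, with WAIC and $JI+1$ posterior distributions, both limiting ratios are at most
$$
s_1\cdots s_J+\frac1I\sum_{j=1}^Jw_j^2 .
$$
The weights are large when the fractions are close together, and then $I$ must be large. Large weights also amplify the finite-sample remainders.

### 6.3 Scope of the Asymptotic Theory

The source, the models and the training fractions are fixed as $n\to\infty$. We do not claim uniformity over sources approaching a singularity. Nor do we determine the best number of partitions for a given finite $n$, which is a second question raised in [13].

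The assumption of a common optimal density in a comparison is essential. If the two optimal losses differ by $\Delta$, that difference contributes $n\omega_n(2)\Delta$ to the mean of a rule, whereas it contributes $n\Delta$ to the target. The rescaled estimators, including that of [13], therefore distort this difference, and $\hat g_n$ can reverse its sign.

## 7 Conclusion

For models in standard form, we determined the asymptotic variance of the adjusted cross validation and proved that it improves on LOO whenever LOO has positive limiting variance. A change of its two weights attains the minimax variance ratio among rules with nonnegative weights. Signed weights reduce the ratio to the product of the training fractions, also for estimating the random generalization error. For model comparisons and bounded weights, this product is optimal up to a factor quadratic in the number of fractions.
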